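\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Lower Bounds for Wavelet Density Estimators\\ from Nonnegativity and Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear and hard thresholding density estimators built from bounded, compactly supported orthonormal wavelets on $\R^d$ with an integer dilation matrix $M$. Unless the scaling function is of Haar type, no probability density has a finite wavelet expansion, so both estimators take negative values for every sample. For continuous scaling functions we determine, up to constants, how the tails of a density limit the decay of its bias. For diagonalizable $M$ and exponentially mixing random fields with bounded pair densities, this gives an integral test for the mean integrated squared errors that the linear estimator with a deterministic level can attain at some compactly supported density. In particular, the order $(\ln n)^d/n$ is never attained.

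We then determine the cost of taking the positive part and rescaling it, for independent data, non-Haar wavelets and sufficiently large Besov classes with a radial majorant whose square root is integrable. For $B^s_{p,q}$ and $L^p$-loss with $1<p<\infty$ and $s>1/p$, the rescaled linear estimator can keep the worst-case rate $n^{-s/(2s+1)}$ if and only if the majorant has bounded support. For polynomial majorants both estimators then lose a power of $n$, which we compute.\medskip\\
\noindent{\bf Keywords:} Besov spaces; Density estimation; Dilation matrices; Lower bounds; Normalization; Uncertainty principle; Wavelets

\noindent{\bf MSC 2020:} Primary: 62G07; 42C40; Secondary: 62G20; 62M40
\end{abstract}

This article is about the limits that the nonnegativity of a density imposes on wavelet estimators. Krebs (2018) obtains rates of convergence for the linear and the hard thresholding estimator from strongly mixing random fields. He allows for a general dilation matrix and for densities with unbounded support which lie below a radial majorant. The estimators need not be densities, so his Appendix~B replaces them by their rescaled positive parts and gives conditions for consistency. This leaves three questions. When is the correction needed? How close to the parametric rate can the linear estimator come at a very favorable density? Do the rates survive the correction?

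Several obstructions to nonnegativity are known on the real line. Janssen (1992) rules out continuous, nonnegative orthonormal scaling functions with compact support. Shim and Volkmer (1996) establish the Gibbs phenomenon for smooth wavelets. Walter and Shen (1999) obtain nonnegative functions by summing infinitely many translates of a scaling function with geometric weights. Pinheiro and Vidakovic (1997), Penev and Dechevsky (1997) and Aya-Moreno et al.\ (2018) avoid the difficulty by expanding the square root of the density.

Corrections of negative estimates have also been studied. Rescaling the positive part does not increase the $L^1$-error, see Devroye and Gy\"orfi (1985). Hall and Murison (1993) find that correcting a higher order kernel estimator leaves the asymptotic integrated squared error unchanged at a fixed density with regular, moderately light tails. Gajek (1986) and Glad et al.\ (2003) subtract a constant instead of rescaling.

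The obstructions above concern particular elements of the approximation spaces. We prove one which applies to all elements, in every dimension and for every dilation matrix: outside the Haar case, a strictly positive function of exponential growth is orthogonal to all translates of the scaling function. Hence the correction is always needed. For continuous wavelets, truncating this function gives a sharp lower bound on the bias of every density in terms of its tails, and this answers the second question for compactly supported densities. The densities which show sharpness also serve to answer the third question. In contrast to the situation studied by Hall and Murison (1993), even a Gaussian majorant does not preserve the worst-case rate. We are not aware of earlier versions of these results, even for $d=1$.

Section~\ref{S1} fixes the setting. Section~\ref{S2} states the results and compares them with earlier work. Section~\ref{S3} gives examples, and the proofs follow in Section~\ref{S4}. Appendix~\ref{SA} recalls a correction which does preserve the rates.

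\section{Notation and Definitions}\label{S1}

We describe in turn the wavelets, the data, the estimators and the function classes. We write $|x|$ for the Euclidean norm, $B(R)$ for the closed ball of radius $R$ about the origin and $\norm{\cdot}_p$ for the norm of $L^p(\R^d)$ or $\ell^p$. The constants $c,C>0$ may change from line to line.

Let $M$ be an integer $d\times d$ matrix whose eigenvalues have smallest modulus $\zeta_{min}>1$. Write $|M|=|\det M|$, and let $\norm{M^{-j}}$ be the operator norm, which decays geometrically. Let $(U_j)$ be a multiresolution analysis of $L^2(\R^d)$ for $M$ and the lattice $\Z^d$, with orthonormal scaling function $\Phi=\Psi_0$ and wavelets $\Psi_1,\dots,\Psi_{|M|-1}$. As in Krebs (2018), these functions are real, bounded and compactly supported. Put $\Psi_{k,j,\gamma}=|M|^{j/2}\Psi_k(M^j\cdot-\gamma)$ and $\Phi_{j,\gamma}=\Psi_{0,j,\gamma}$. After a change of sign and a modification on a null set, we have the standard identities
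\[
 \int\Phi=1,\qquad \sum_{\gamma\in\Z^d}\Phi(\cdot-\gamma)\equiv1,\qquad \int\Psi_k=0\quad(k\ge1).
\]
We say that $\Phi$ is of \emph{Haar type} if it equals an indicator function almost everywhere, see Gr\"ochenig and Madych (1992).

The projection $P_j$ onto $U_j$ has the symmetric kernel $\kappa_j(x,y)=\sum_\gamma\Phi_{j,\gamma}(x)\Phi_{j,\gamma}(y)$, which defines it on every $L^p$. Let $\rho$ bound the diameters of the supports of the $\Psi_k$. Set $\ell_j=\rho\norm{M^{-j}}$ and $\ell=\sup_{j\ge0}\ell_j$. Then $\kappa_j(x,\cdot)$ vanishes outside a subset of $x+B(\ell_j)$ of measure at most $C|M|^{-j}$. For a constant $\Lambda\ge1$,
\begin{equation}\label{kernel}
\begin{gathered}
 \int\kappa_j(x,y)\,dy=1,\qquad \int|\kappa_j(x,y)|\,dy\le\Lambda,\qquad |\kappa_j|\le C|M|^j,\\
 \int\kappa_j(x,y)^2\,dy=\kappa_j(x,x)\ge c|M|^j .
\end{gathered}
\end{equation}
The last bound is the Cauchy--Schwarz inequality applied to the partition of unity. It follows that $P_j$ has norm at most $\Lambda$ on every $L^p$ and that $P_jf\to f$ in $L^1$ for integrable $f$. H\"older's inequality and the bounded overlap of the supports give
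\begin{equation}\label{stab}
\begin{split}
 \Big\lVert\sum_\gamma|b_\gamma\Psi_{k,j,\gamma}|\Big\rVert_p&\le C|M|^{j(1/2-1/p)}\norm{b}_p,\\
 |M|^{j(1/2-1/p)}\norm{\scalar{g}{\Psi_{k,j,\cdot}}}_p&\le C\norm{g}_p .
\end{split}
\end{equation}

We observe an $\R^d$-valued random field $Z$ on a cube $I=\{1,\dots,\nu\}^N$ and write $n=|I|$. All $Z(t)$ have the density $f$. The next assumption is implied by Condition~1.4 of Krebs (2018).

\begin{condition}\label{CondMix}
The density $f$ is bounded. The pairs $(Z(t),Z(t'))$, $t\ne t'$, have uniformly bounded densities. The strong mixing coefficients of $Z$ decay exponentially in the distance.
\end{condition}

Put $\upsilon_{k,j,\gamma}=\scalar{f}{\Psi_{k,j,\gamma}}$ and $\hat\upsilon_{k,j,\gamma}=n^{-1}\sum_{t\in I}\Psi_{k,j,\gamma}(Z(t))$. The linear and the hard thresholding estimator are
\[
 \tilde P_j=\frac1n\sum_{t\in I}\kappa_j(\cdot,Z(t)),\qquad
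 \tilde Q_{j_0,j_1}=\tilde P_{j_0}+\sum_{j=j_0}^{j_1-1}\sum_{k\ge1}\sum_\gamma
 \hat\upsilon_{k,j,\gamma}\,\I\{|\hat\upsilon_{k,j,\gamma}|>\lambda_j\}\,\Psi_{k,j,\gamma}.
\]
Both integrate to one. In all risk bounds the levels are deterministic and nonnegative. The \emph{normalization} of an estimator $\tilde f$ is $\cN\tilde f=\tilde f^+/\int\tilde f^+$.

Following Krebs (2018), we define the Besov norm through the coefficients,
\[
 \norm{f}_{s,p,q}=\norm{\upsilon_{0,0,\cdot}}_p+\Big(\sum_{k\ge1}\sum_{j\ge0}|M|^{j(s+1/2-1/p)q}\norm{\upsilon_{k,j,\cdot}}_p^q\Big)^{1/q},
\]
with a supremum if $q=\infty$. Let $F$ be the set of densities with $\norm f_{s,p,q}\le K$ and $f\le h$, and put
\[
 \cR(\tilde f)=\sup_{f\in F}\big(\E\norm{\tilde f-f}_{p'}^{p'}\big)^{1/p'},\qquad s'=s-1/p+1/p'.
\]

\begin{condition}\label{CondClass}
The $Z(t)$ are independent, $1\le p\le p'<\infty$, $q\in[1,\infty]$ and $s>1/p$. The majorant $h$ is bounded, radial and non-increasing with $\int h^{1/2}<\infty$. Moreover, $K\ge K_*$ and $h\ge K_*$ on $B(K_*)$.
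\end{condition}

The constant $K_*>\ell$ depends only on the wavelets, $s$ and $p$. It is fixed in the proof of Lemma~\ref{LTest} and keeps $F$ from being too small. Independent data satisfy all dependence assumptions of Krebs (2018), so lower bounds under Condition~\ref{CondClass} also limit what can hold in his model.

\section{Lower bounds for linear and hard thresholded wavelet estimators}\label{S2}

We begin with the question of when a correction is needed.

\begin{theorem}[Finite expansions]\label{TFinite}
If $\Phi$ is not of Haar type, then every nonzero finite linear combination of the functions $\Psi_{k,j,\gamma}$, $k\ge0$, is negative on a set of positive measure. In particular, neither $\tilde P_j$ nor $\tilde Q_{j_0,j_1}$ is a density, whatever the sample, the levels and the thresholds.
\end{theorem}

If $\Phi$ is of Haar type, $\tilde P_j$ is a histogram, so the exception is necessary. Orthonormality and compact support are also needed together. The linear splines contain the hat function, and they have a generator with either one of these properties.

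The next result is quantitative. Let $R_i(f)$ be the smallest $R$ such that $f$ has mass at most $e^{-i}$ outside $B(R)$.

\begin{theorem}[Tails and bias]\label{TTail}
There is a constant $C$, depending only on $\Phi$ and $M$, with the following properties.
\begin{enumerate}
\item Let $\Phi$ be continuous. If $f$ is a density and $j_1,j_2,\ldots\ge0$ satisfy $\norm{f-P_{j_k}f}_1\le e^{-k}$ for all $k$, then
\[
 \sum_{k=1}^i\norm{M^{-j_k}}\le C\,(1+R_i(f))\qquad\text{for all }i\ge1 .
\]
\item Let $\Phi$ be arbitrary and $0\le j_1\le j_2\le\cdots$. There is a bounded density $f$, equal to a positive constant on $B(1+\ell)$, such that $\norm{f-P_{j_k}f}_r\le e^{-k}$ for all $k\ge1$ and $r\in[1,\infty]$, and
\[
 R_i(f)\le C\Big(1+\sum_{k=1}^i\norm{M^{-j_k}}\Big)\qquad\text{for all }i\ge1 .
\]
\end{enumerate}
\end{theorem}

For constant $j_k$, the first part shows that a density in $U_j$ cannot have lighter than exponential tails. So the exponential decay of the functions of Walter and Shen (1999) cannot be improved. The other extreme is compact support.

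\begin{corollary}[Compactly supported densities]\label{CIngham}
Let $\Phi$ be continuous. Every compactly supported density $f$ satisfies
\[
 \sum_{j\ge0}\norm{M^{-j}}\,\ln^+\frac1{\norm{f-P_jf}_1}<\infty .
\]
Conversely, if $0\le w_j\uparrow\infty$ and $\sum_jw_j\norm{M^{-j}}<\infty$, then $\norm{f-P_jf}_1=\cO(e^{-w_j})$ for some compactly supported density $f$.
\end{corollary}

Ingham (1934) shows, for regular $w$, that a nonzero compactly supported function can have a Fourier transform in $\cO(e^{-w(|t|)})$ if and only if $\int^\infty w(t)t^{-2}dt<\infty$. For $d=1$ and $M=2$ our criterion is the dyadic form of his. Its cause is different, since $\Phi$ itself has compact support and no bias. Here the restriction comes from nonnegativity.

We can now say how far the rate of the linear estimator can be improved at a single compactly supported density. Put $D=\ln|M|/\ln\zeta_{min}$, so that $D\ge d$.

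\begin{theorem}[Best possible rate of the linear estimator]\label{TTest}
Let $\Phi$ be continuous and let $L:[0,\infty)\to[1,\infty)$ be non-decreasing. Consider the statement
\begin{equation}\label{mise}
 \inf_{j\ge0}\E\norm{\tilde P_j-f}_2^2=\cO\big(L(\ln n)/n\big).
\end{equation}
\begin{enumerate}
\item If $\int_0^\infty L^{-1/D}=\infty$, then \eqref{mise} fails for every field which satisfies Condition~\ref{CondMix} and has a compactly supported density.
\item If $\int_0^\infty L^{-1/D}<\infty$ and $M$ is diagonalizable, then there is a bounded, compactly supported density $f$ such that \eqref{mise} holds for every field with this density which satisfies Condition~\ref{CondMix}.
\end{enumerate}
\end{theorem}

The exponent $s'/(2s'+1)$ in Theorem~2.1 of Krebs (2018) tends to $1/2$ as $s\to\infty$. Theorem~\ref{TTest} locates the barrier which remains. The order $(\ln n\,\ln\ln n)^D/n$ is attained at no compactly supported density. For diagonalizable $M$, any additional power of $\ln\ln n$ makes it attainable.

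Next we turn to normalization. Its cost is governed by the function
\[
 \omega(\delta)=\sup\Big\{\int g:\ 0\le g\le h,\ \norm g_p\le\delta\Big\}.
\]

\begin{theorem}[Rate of the normalized linear estimator]\label{TLin}
Assume Condition~\ref{CondClass} and that $\Phi$ is not of Haar type. For all large $n$ and all $j$ with $|M|^j\le n$,
\[
 c\Big\{\sqrt{|M|^j/n}+\omega(|M|^{-js})\Big\}\le\cR(\cN\tilde P_j)\le
 C\Big\{\sqrt{|M|^j/n}+|M|^{-js'}+\omega(|M|^{-js})\Big\}.
\]
If $|M|^j>n$, then $\cR(\cN\tilde P_j)\ge c$. For $p'=p$ the two bounds are of the same order, and
\[
 \inf_{j\ge0}\cR(\cN\tilde P_j)=\cO\big(n^{-s/(2s+1)}\big)
\]
holds if and only if $p=1$ or $h$ has bounded support.
\end{theorem}

Without normalization, the upper bound holds without the term $\omega$. For a polynomial majorant,
\begin{equation}\label{poly}
 h(x)\asymp(1+|x|)^{-\tau},\quad\tau>2d,\qquad\text{we have}\qquad
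 \omega(\delta)\asymp\delta^{\vartheta},\quad\vartheta=\frac{\tau-d}{\tau-d/p},
\end{equation}
and $\vartheta<1$ whenever $p>1$. So for $p'=p$ the best level gives the rate $n^{-s\vartheta/(2s\vartheta+1)}$.

For hard thresholding we use the levels of Krebs (2018, Theorem~2.4), which go back to Donoho et al.\ (1996). Let $\epsilon=sp-(p'-p)/2$. Put $\alpha=s/(2s+1)$ if $\epsilon\ge0$ and $\alpha=s'/(2s+1-2/p)$ otherwise. Let $j_0,j_1$ be the largest integers with $|M|^{j_0}\le n^{1-2\alpha}$ and $|M|^{j_1}\le n^{\alpha/s'}$. Let $\lambda_j=K_0\sqrt{j/n}$.

\begin{theorem}[Rate of the normalized hard thresholding estimator]\label{THard}
Assume Condition~\ref{CondClass} with $h$ as in \eqref{poly}, and that $\Phi$ is not of Haar type. Let $K_0$ be sufficiently large and put $\beta=(1-2\alpha)s\vartheta$. Then $\cR(\tilde Q_{j_0,j_1})=\cO(n^{-\alpha}(\ln n)^{3/2})$. If $\beta\ge\alpha$, the same bound holds for $\cN\tilde Q_{j_0,j_1}$. If $\beta<\alpha$, then
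\[
 \cR(\cN\tilde Q_{j_0,j_1})\asymp n^{-\beta}.
\]
In particular, if $p>1$ and $\epsilon\ge0$, normalization lowers the exponent from $\alpha$ to $\vartheta\alpha$.
\end{theorem}

The first bound is, up to its logarithm, the one of Donoho et al.\ (1996) and Krebs (2018). The new part is the rate after normalization. The strongest tail assumption in Krebs (2018) is $\int h^{1/8}<\infty$, that is, $\tau>8d$, and the loss occurs for every finite $\tau$. Hence his Proposition~B.1 cannot be strengthened from consistency to preservation of the rates.

\section{Examples}\label{S3}

The simulations of Krebs (2018) use $d=2$, $M=\operatorname{diag}(2,2)$ and tensor products of the $D4$ scaling function $\varphi$ of Daubechies (1992). Here Theorem~\ref{TFinite} can be checked by hand. We have $\varphi=\sum_kc_k\varphi(2\cdot-k)$ with
\[
 c(z)=\sum_kc_kz^k=\tfrac14(1+z)^2\big(1+\sqrt3+(1-\sqrt3)z\big).
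\]
Since $\int\varphi(x)e^{tx}dx=\frac12c(e^{t/2})\int\varphi(x)e^{tx/2}dx$ and $c(2+\sqrt3)=0$, every estimate $\tilde f\in U_j$ satisfies
\[
 \int_{\R^2}\tilde f(x)\,(2+\sqrt3)^{2^{j+1}x_1}\,dx=0 .
\]
In this example $D=2$. For the nonisotropic matrix $\operatorname{diag}(2,4)$ we have $D=3$, so the barrier of Theorem~\ref{TTest} is higher.

For the normalization take $p=p'=2$ and the usual level $|M|^j\asymp n^{1/(2s+1)}$. If $\tau=3d$, the exponent $s/(2s+1)$ is multiplied by $\vartheta=4/5$. If $h$ is Gaussian, then \eqref{omegaR} below with $R\asymp\sqrt{\ln(1/\delta)}$ gives $\omega(\delta)\asymp\delta(\ln(1/\delta))^{d/4}$ as $\delta\to0$. The rate is then multiplied by $(\ln n)^{d/4}$.

\section{Proofs of the theorems in Section~\ref{S2}}\label{S4}

For $\xi\in\R^d$ define the bounded, $\Z^d$-periodic function $E_\xi$ and the numbers $a_\pm(\xi)$ by
\[
 E_\xi(x)=\sum_{\gamma\in\Z^d}\Phi(x+\gamma)e^{\scalar\xi{x+\gamma}},\qquad a_\pm(\xi)=\int_{[0,1)^d}E_\xi^\pm .
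\]
This is a Zak transform of $\Phi$ at an imaginary frequency. The functions $a_\pm$ are continuous. We call $\xi$ \emph{oscillating} if both $a_+(\xi)$ and $a_-(\xi)$ are positive.

\begin{lemma}[A positive function orthogonal to the translates]\label{LPos}
If $\Phi$ is not of Haar type, an oscillating $\xi$ exists. If $\Phi$ is continuous, every line through the origin contains one. For oscillating $\xi$, put
\[
 \mu_\xi(x)=e^{\scalar\xi x}\Big(\frac{\I\{E_\xi(x)\ge0\}}{a_+(\xi)}+\frac{\I\{E_\xi(x)<0\}}{a_-(\xi)}\Big)>0 .
\]
Then $\int\Phi(x-\gamma)\mu_\xi(x)\,dx=0$ for all $\gamma\in\Z^d$.
\end{lemma}

\begin{proof}
Orthonormality gives, for every $\xi$,
\begin{equation}\label{zak}
 \int_{[0,1)^d}E_\xi E_{-\xi}=\sum_{\gamma}e^{\scalar\xi\gamma}\scalar{\Phi(\cdot+\gamma)}{\Phi}=1 .
\end{equation}
Let $\theta\ne0$ and suppose that no multiple of $\theta$ is oscillating. Then each product $G_t=E_{t\theta}E_{-t\theta}$ has one sign almost everywhere, so $\int_{[0,1)^d}|G_t|=1$ by \eqref{zak}.

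Put $\Phi_\theta=\sum_{\gamma:\scalar\theta\gamma=0}\Phi(\cdot+\gamma)$. Fix $x$ and collect equal exponents:
\[
 E_{t\theta}(x)=\sum_{i=1}^rb_ie^{tu_i},\qquad u_1<\dots<u_r,\quad b_i\ne0 .
\]
The $b_i$ are the nonzero values $\Phi_\theta(x+\gamma)$, where $\gamma$ runs through representatives of $\Z^d$ modulo $\Z^d\cap\theta^\perp$. They sum to one. If $r\ge2$, then $|G_t(x)|\sim|b_1b_r|e^{t(u_r-u_1)}\to\infty$ as $t\to\infty$. By Fatou's lemma this happens only on a null set. So $r=1$ and $b_1=1$ for almost all $x$, and $\Phi_\theta\in\{0,1\}$ almost everywhere.

If the coordinates of $\theta$ are rationally independent, then $\Phi_\theta=\Phi$, so $\Phi$ is of Haar type. If $\Phi$ is continuous and $\theta$ is arbitrary, then $\Phi_\theta$ is continuous, vanishes outside a slab and is not identically zero. Such a function cannot have values in $\{0,1\}$ almost everywhere. This proves the first two claims.

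Finally, periodization gives
\[
 \int\Phi(x-\gamma)\mu_\xi(x)\,dx=e^{\scalar\xi\gamma}\int_{[0,1)^d}\Big(\frac{E_\xi^+}{a_+(\xi)}-\frac{E_\xi^-}{a_-(\xi)}\Big)=0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TFinite}]
A finite combination $g$ is a compactly supported element of some $U_j$. By orthonormality it is a finite combination of the $\Phi_{j,\gamma}$. Lemma~\ref{LPos} gives $\int g(x)\mu_\xi(M^jx)\,dx=0$. So $g\ge0$ almost everywhere forces $g=0$.
\end{proof}

For a density $f$ and $\xi\ne0$, write $T_\xi(y)=\int_{\scalar\xi x>y}f(x)\,dx$.

\begin{lemma}\label{LTail}
Let $\Phi$ be continuous. There is a $C_0\ge1$ with the following property. For every unit vector $\theta$ and every $j\ge0$ there is a sign $\sigma$ such that, for all densities $f$ and all $y'\le y$,
\[
 T_{\sigma\theta}(y')\le C_0\exp\Big(\frac{C_0(y-y')}{|(M^T)^{-j}\theta|}\Big)\big\{T_{\sigma\theta}(y)+\norm{f-P_jf}_1\big\}.
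\]
\end{lemma}

\begin{proof}
First let $j=0$. By Lemma~\ref{LPos}, the continuity of $a_\pm$ and the compactness of the sphere, we can choose $\xi=t\theta$ with $0<|t|\le C$ and $c\le a_\pm(\xi)\le C$, uniformly in $\theta$. Consider
\[
 \chi(x)=e^{-y}\mu_\xi(x)\,\I\{\scalar\xi x\le y+\rho|\xi|\}.
\]
Then $0\le\chi\le C$ and $|P_0\chi|\le C$. If $\scalar\xi x\le y$, then $\chi=e^{-y}\mu_\xi$ on $x+B(\rho)$, so $P_0\chi(x)=0$ by Lemma~\ref{LPos}. Moreover, $\chi(x)\ge ce^{y'-y}$ if $y'<\scalar\xi x\le y$. As $\kappa_0$ is symmetric,
\[
 ce^{y'-y}\big(T_\xi(y')-T_\xi(y)\big)\le\int f\chi=\int(f-P_0f)\chi+\int fP_0\chi\le C\norm{f-P_0f}_1+CT_\xi(y).
\]
With $\sigma=\operatorname{sgn}t$ we have $T_{\sigma\theta}(y)=T_\xi(|t|y)$, and the claim follows for $j=0$.

For general $j$, let $X$ have the density $f$. The density $g$ of $M^jX$ satisfies $\norm{g-P_0g}_1=\norm{f-P_jf}_1$, and $\scalar\theta X=\scalar{(M^T)^{-j}\theta}{M^jX}$. Apply the case $j=0$ to $g$ and the direction of $(M^T)^{-j}\theta$.
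\end{proof}

\begin{proof}[Proof of Theorem~\ref{TTail}]
For the first part, fix a unit vector $\theta$ and an integer $A$ with $e^A\ge2C_0e^{C_0}$. Let $y_k^\pm$ be the smallest solution of $T_{\pm\theta}(y)=e^{-k}$. Both sequences increase, and $y_k^\pm\le R_k(f)$. The widths $W_k=y_k^++y_k^-$ are nonnegative because $2e^{-k}<1$.

For $k>A$, apply Lemma~\ref{LTail} with $j=j_k$, $y=y_k^\sigma$ and $y'=y^\sigma_{k-A}$. We obtain
\[
 e^A\le2C_0\exp\big(C_0(y_k^\sigma-y_{k-A}^\sigma)/|(M^T)^{-j_k}\theta|\big).
\]
Whichever sign occurs, $W_k-W_{k-A}\ge|(M^T)^{-j_k}\theta|$. Summation yields
\[
 \sum_{A<k\le i}|(M^T)^{-j_k}\theta|\le AW_i\le2AR_i(f).
\]
Add these inequalities over the coordinate vectors $\theta$ and use $\norm{M^{-j}}\le\sum_\theta|(M^T)^{-j}\theta|$. The terms with $k\le A$ contribute at most a constant.

For the second part we use geometric weights, as Walter and Shen (1999) do, but we let the level increase towards the tails. Put $z=\Lambda/(\Lambda+1)$ and let $A$ now be an integer to be chosen. For $i\ge1$ set $j(i)=j_{\lceil i/A\rceil}$. Define radii by $r_0=1+\ell$ and $r_i=r_{i-1}+2\ell_{j(i)}$, and let
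\[
 g_i=P_{j(i)}\I_{B(r_{i-1}+\ell_{j(i)})},\qquad G=\sum_{i\ge1}z^ig_i .
\]
By \eqref{kernel}, $g_i=1$ on $B(r_{i-1})$, $g_i=0$ outside $B(r_i)$ and $|g_i|\le\Lambda$. Thus $G=\Lambda$ on $B(r_0)$, and on $B(r_i)\setminus B(r_{i-1})$ we have
\[
 G\ge-\Lambda z^i+\sum_{i'>i}z^{i'}=0 .
\]
Outside all the balls, $G=0$. Since $r_i\le Ci$, the function $G$ is integrable. So $f=G/\int G$ is a bounded density, and $\int G\ge c$.

The remainder $G_k=\sum_{i>Ak}z^ig_i$ satisfies $\norm{G_k}_r\le C\sum_{i>Ak}z^ii^d\le Cz^{Ak/2}$. Here $c$ and $C$ do not depend on $A$, $r$ or the levels. The function $G-G_k$ lies in $U_{j_k}$ and vanishes outside $B(r_{Ak})$. Choose $A$ so large that $(1+\Lambda)\norm{G_k}_r\le e^{-k}\int G$ for all $k\ge1$. Then $\norm{f-P_{j_k}f}_r\le e^{-k}$ and
\[
 R_k(f)\le r_{Ak}=1+\ell+2A\rho\sum_{k'\le k}\norm{M^{-j_{k'}}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CIngham}]
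Put $\delta_j=\norm{f-P_jf}_1$ and $j_k=\min\{j\ge0:\delta_j\le e^{-k}\}$. Submultiplicativity gives $\sum_{j\ge J}\norm{M^{-j}}\le C\norm{M^{-J}}$. Hence
\[
 \sum_j\norm{M^{-j}}\lfloor\ln^+(1/\delta_j)\rfloor=\sum_{k\ge1}\ \sum_{j:\delta_j\le e^{-k}}\norm{M^{-j}}\le C\sum_{k\ge1}\norm{M^{-j_k}}.
\]
This is finite by Theorem~\ref{TTail}, because the $R_i(f)$ are bounded.

For the converse take $j_k=\min\{j:w_j\ge k\}$. Then $\sum_k\norm{M^{-j_k}}\le\sum_jw_j\norm{M^{-j}}$, so the density from Theorem~\ref{TTail} has compact support. If $k=\lfloor w_j\rfloor\ge1$, then $j_k\le j$ and $\norm{f-P_jf}_1\le(1+\Lambda)\norm{f-P_{j_k}f}_1\le Ce^{-w_j}$.
\end{proof}

From now on we abbreviate $m=|M|^j$.

\begin{proof}[Proof of Theorem~\ref{TTest}]
Let $f$ have compact support. The error equals $\norm{f-P_jf}_2^2+V_j$, where
\[
 V_j=\frac1n\Big(\int\kappa_j(x,x)f(x)\,dx-\norm{P_jf}_2^2\Big)+\frac1{n^2}\sum_{t\ne t'}\Gamma(t,t')
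\]
and $\Gamma(t,t')=\sum_\gamma\operatorname{Cov}(\Phi_{j,\gamma}(Z(t)),\Phi_{j,\gamma}(Z(t')))$. This sum is the integral of $\kappa_j$ against the pair density minus $f\otimes f$. That difference is bounded and has a fixed compact support, so $|\Gamma|\le C$.

On the other hand, only $\cO(m)$ indices $\gamma$ contribute, and $|\Phi_{j,\gamma}|\le Cm^{1/2}$. The covariance inequality for bounded variables gives $|\Gamma(t,t')|\le Cm^2e^{-c|t-t'|}$. The two bounds imply $\sum_{t'\ne t}|\Gamma(t,t')|\le C(1+j)^N$. By \eqref{kernel}, we conclude that $V_j\le Cm/n$ for all $j$ and $V_j\ge cm/n$ for all $j$ above a fixed level.

Suppose that \eqref{mise} holds, and put $L_k=L(5k+5)$. For large $k$ choose a cube with $5k\le\ln n\le5k+5$ and a level $j_k$ whose error is at most $CL_k/n$. The variance bound gives $|M|^{j_k}\le CL_k$, so
\[
 \norm{M^{-j_k}}\ge\zeta_{min}^{-j_k}=|M|^{-j_k/D}\ge cL_k^{-1/D}.
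\]
If $L_k\le e^k$ and $k$ is large, then also $\norm{f-P_{j_k}f}_1\le C\norm{f-P_{j_k}f}_2\le Ce^{-2k}\le e^{-k}$. For all other $k$, redefine $j_k$ as any level with $\norm{f-P_{j_k}f}_1\le e^{-k}$. Theorem~\ref{TTail} shows that $L_k^{-1/D}$ is summable over the $k$ with $L_k\le e^k$. It is clearly summable over the remaining $k$. Hence $\int L^{-1/D}<\infty$, which proves the first part.

For the second part, let $j_k$ be the largest $j$ with $|M|^j\le L(k)$. Since $M$ is diagonalizable, $\norm{M^{-j_k}}\le C\zeta_{min}^{-j_k}\le CL(k)^{-1/D}$. This is summable, so the density from Theorem~\ref{TTail} has compact support. With $k=\lfloor\ln n\rfloor$, the error at level $j_k$ is at most $e^{-2k}+CL(k)/n$.
\end{proof}

In the rest of this section, Condition~\ref{CondClass} holds and $\Phi$ is not of Haar type. We first record some properties of $\omega$. Testing with a multiple of $\I_{B(R)}$, and splitting the integral at radius $R$, we get for all $R\ge1$
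\begin{equation}\label{omegaR}
 c\min\big\{\delta R^{d(1-1/p)},\,R^d\inf_{B(R)}h\big\}\le\omega(\delta)\le C\delta R^{d(1-1/p)}+\int_{|x|>R}h .
\end{equation}
For $\delta\le1$ this gives $\omega(\delta)\ge c\delta$, and the choice $R^{\tau-d/p}=1/\delta$ gives \eqref{poly}. It also shows that $\omega(\delta)\le C\delta$ if $p=1$ or $h$ has bounded support, and that $\omega(\delta)/\delta\to\infty$ as $\delta\to0$ otherwise.

Since $h$ is bounded, non-increasing and bounded below on $B(\ell)$, we have $\sup_{x+B(\ell)}h\le Ch(x/2)$. Moreover, considering a small multiple of $g(2\,\cdot)$ shows that
\begin{equation}\label{omegaUse}
 |g|\le Ch(\cdot/2)\ \text{ and }\ \norm g_p\le C\delta\qquad\text{imply}\qquad\norm g_1\le C'\omega(\delta).
\end{equation}

Let $f_0$ be the density from Theorem~\ref{TTail} for $j_k=\lfloor\sqrt k\rfloor$. It has compact support, is constant on $B(1+\ell)$ and satisfies
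\begin{equation}\label{f0}
 \norm{f_0-P_if_0}_r\le e^{-i^2}\qquad(i\ge1,\ 1\le r\le\infty).
\end{equation}
For $k\ge1$ the functions $\Psi_{k,i,\gamma}$ are orthogonal to $U_i$. So \eqref{stab} shows that all Besov norms of $f_0$ are finite. By Theorem~\ref{TFinite}, $\nu_0=\int(P_0f_0)^->0$. We now place small copies of $f_0$ below the tail of $h$.

\begin{lemma}\label{LTest}
For every $j\ge0$ there is a density $f=(1-\int g)f_0+g\in F$, where $g$ vanishes on $B(1+\ell)$, such that
\[
 0\le g\le Cm^{-s},\qquad\int g\le\tfrac12,\qquad\int(P_jf)^-\ge c\,\omega(m^{-s}).
\]
\end{lemma}

\begin{proof}
Choose $R_0$ with $\operatorname{supp}f_0\subseteq B(R_0-\ell)$, so that all $P_if_0$, $i\ge0$, vanish outside $B(R_0)$. Fix an integer $a>2R_0$. The cells
\[
 \Delta_\gamma=M^{-j}\big(a\gamma+[-a/2,a/2)^d\big),\qquad\gamma\in\Z^d,
\]
partition $\R^d$ and have volume $a^d/m$. Let $R\ge R_0$ bound their diameters for all $j\ge0$. Define
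\[
 K_*=\max\{8R,\ \norm{f_0}_\infty,\ \norm{f_0}_{s,p,1}+1\}.
\]

Put $\delta=m^{-s}$. There is a radial, non-increasing $g_*$ with
\[
 0\le g_*\le h,\qquad\norm{g_*}_p\le\delta,\qquad\int_{|x|>4R}g_*\ge c\,\omega(\delta).
\]
Indeed, the symmetric decreasing rearrangement of a near maximizer in the definition of $\omega(\delta)$ has mass at least $\omega(\delta)/2-C\delta$ outside $B(4R)$. A small multiple of $\delta\I_{B(8R)}$ has mass at least $c\delta$ there. We take the better of the two. Monotonicity gives $g_*\le C\delta$ outside $B(1)$.

For a small constant $\eta>0$, set $b_\gamma=\eta\inf_{\Delta_\gamma}g_*$ if $\Delta_\gamma$ does not meet $B(R)$, and $b_\gamma=0$ otherwise. Define
\[
 g=\sum_\gamma b_\gamma f_0(M^j\cdot-a\gamma),\qquad\text{so that}\qquad
 P_ig=\sum_\gamma b_\gamma(P_{i-j}f_0)(M^j\cdot-a\gamma)\quad(i\ge j).
\]
In both sums the term with index $\gamma$ is supported in $\Delta_\gamma$. Hence $g\le\eta\norm{f_0}_\infty g_*$ and $g=0$ on $B(R)$. By \eqref{f0}, $\norm{g-P_ig}_p\le Ce^{-(i-j)^2}\norm g_p$ for $i>j$. Now \eqref{stab} yields
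\[
 \norm g_{s,p,1}\le C\norm g_p\Big(\sum_{i=0}^j|M|^{is}+\sum_{i>j}|M|^{is}e^{-(i-j)^2}\Big)\le Cm^s\norm g_p\le C\eta .
\]
Fix $\eta$, independently of $j$, so that $\norm g_{s,p,1}\le1$, $g\le h$ and $\int g\le1/2$. As $f_0$ and $g$ have disjoint supports, $f\in F$.

If $|x|>2R$, the cell containing $x$ does not meet $B(R)$ and lies in $B(2|x|)$. Its coefficient is therefore at least $\eta g_*(2x)$. Since $P_jf_0$ vanishes outside $B(R)$,
\[
 \int(P_jf)^-\ge\frac{\nu_0}m\sum_\gamma b_\gamma\ge\frac{\nu_0\eta}{a^d}\int_{|x|>2R}g_*(2x)\,dx\ge c\,\omega(\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TLin}]
We begin with the upper bound. If $\int\tilde f=1$, then $S=\int\tilde f^+=1+\int\tilde f^-$ lies between $1$ and $1+\norm{\tilde f-f}_1$. We have
\begin{equation}\label{split}
 \cN\tilde f-f=S^{-1}(\tilde f^+-f)-(1-S^{-1})f
\end{equation}
and $|\tilde f^+-f|\le|\tilde f-f|$. So, for $f\in F$,
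\begin{equation}\label{upper}
 \norm{\cN\tilde f-f}_{p'}\le\norm{\tilde f-f}_{p'}+\norm h_{p'}\norm{\tilde f-f}_1 .
\end{equation}
By \eqref{stab}, $\norm{f-P_jf}_{p'}\le Cm^{-s'}$ and $\norm{f-P_jf}_p\le Cm^{-s}$. Also $|f-P_jf|\le Ch(\cdot/2)$, so \eqref{omegaUse} gives $\norm{f-P_jf}_1\le C\omega(m^{-s})$.

The variance of $\tilde P_j(x)$ is at most $Ch(x/2)m/n$. For $1\le r\le2$, Jensen's inequality gives
\[
 \E\norm{\tilde P_j-P_jf}_r^r\le C(m/n)^{r/2}\int h^{r/2}.
\]
For $r>2$, Rosenthal's inequality adds the term $C(m/n)^{r-1}$, which is of no larger order if $m\le n$. Changing one observation changes $\norm{\tilde P_j-P_jf}_1$ by at most $2\Lambda/n$. By McDiarmid's inequality, this norm is within $Cn^{-1/2}$ of its mean in $L^{p'}(\p)$. Thus, for $m\le n$,
\begin{equation}\label{noise}
 \E\big(\norm{\tilde P_j-P_jf}_{p'}+\norm{\tilde P_j-P_jf}_1\big)^{p'}\le C(m/n)^{p'/2}.
\end{equation}
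Inserting these bounds in \eqref{upper} proves the upper bound.

For the lower bound it suffices to consider the expected $L^1$-error on $B(1)$. First take $f$ from Lemma~\ref{LTest}. On $B(1)$ we have $P_jf=f\ge c$. For the linear estimator $S\le\Lambda$, so Jensen's inequality gives
\[
 \E(1-S^{-1})\ge\Lambda^{-1}\E\int\tilde P_j^{\,-}\ge\Lambda^{-1}\int(P_jf)^-\ge c\,\omega(m^{-s}).
\]
Together with \eqref{split} and the variance bound, this yields
\begin{equation}\label{lower1}
 \E\int_{B(1)}|\cN\tilde P_j-f|\ge c\,\omega(m^{-s})-C\sqrt{m/n}.
\end{equation}

Next take $f=f_0$. Let $v$ be its value on $B(1+\ell)$, and put $Y=\tilde P_j(x)$ for $x\in B(1)$. Since $S\ge1$,
\[
 |\cN\tilde P_j(x)-v|\ge\min\{v,(v-Y)^+\}.
\]
The variable $Y$ has mean $v$ and variance $\varsigma^2=(v\kappa_j(x,x)-v^2)/n$. By \eqref{kernel} there is a constant $m_*$ such that $\varsigma^2\asymp m/n$ and $\E(Y-v)^4\le C\varsigma^4$ for $m_*\le m\le n$. H\"older's inequality then gives $\E(v-Y)^+=\frac12\E|Y-v|\ge c\varsigma$. By the Paley--Zygmund inequality, $\p(v-Y\ge c\varsigma)\ge c$. Hence
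\begin{equation}\label{lower2}
 \cR(\cN\tilde P_j)\ge c\sqrt{m/n}\qquad(m_*\le m\le n).
\end{equation}
A positive linear combination of \eqref{lower1} and \eqref{lower2} proves the lower bound in this range. If $m<m_*$, then $\omega(m^{-s})\ge c$, and \eqref{lower1} suffices for large $n$. If $m>n$, then $\p(Y=0)\ge(1-C/m)^n\ge c$, and the risk is at least a constant.

Finally let $p'=p$ and $\psi_n=n^{-s/(2s+1)}$. The bounds match because $\omega(\delta)\ge c\delta$. If $\omega(\delta)\le C\delta$, the level with $m\asymp n^{1/(2s+1)}$ attains $\psi_n$. Otherwise $\omega(\delta)/\delta\to\infty$. A risk in $\cO(\psi_n)$ would force $\sqrt{m/n}\le C\psi_n$ and hence $m^{-s}\ge c\psi_n$. But then $\omega(m^{-s})/\psi_n\to\infty$, which contradicts the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THard}]
Write $\tilde Q=\tilde Q_{j_0,j_1}$. The definitions and $s>1/p$ give
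\[
 s'/(2s'+1)\le\alpha\le s/(2s+1)\qquad\text{and}\qquad\alpha<s'.
\]
So $c\ln n\le j_0\le j_1$ and $|M|^{j_1/2}\lambda_{j_1}\to0$. Let $\cE$ be the event that $|\hat\upsilon_{k,j,\gamma}-\upsilon_{k,j,\gamma}|\le\lambda_j/2$ for all $k\ge1$, all $\gamma$ and all $j_0\le j<j_1$.

We claim that $\p(\cE^c)\le Cn^{-2p'}$, uniformly on $F$. Put $R=n^{2p'+1}$. With probability at least $1-Cn^{-2p'}$, all observations lie in $B(R)$. In that case a wavelet whose support misses $B(R)$ has $\hat\upsilon=0$ and $|\upsilon|\le CR^{-\tau}\le\lambda_j/2$. The number of remaining wavelets is polynomial in $n$. For each of them, Bernstein's inequality bounds the probability of failure by $2\exp(-cK_0^2j_0)$ for large $n$, with $c$ independent of $K_0$. This proves the claim for large $K_0$.

We always have $\norm{\tilde Q}_1\le Cj_1$ and $\norm{\tilde Q}_\infty\le C|M|^{j_1}$. Hence $\norm{\cN\tilde Q}_{p'}\le\norm{\tilde Q}_{p'}\le Cn$, and $\cE^c$ contributes $\cO(n^{-1})$ to both risks.

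On $\cE$, the error of a thresholded coefficient is at most $\min\{|\upsilon_{k,j,\gamma}|,2\lambda_j\}$. As in Donoho et al.\ (1996), we infer from \eqref{stab} that the levels $j\ge j_0$ contribute to $\norm{\tilde Q-f}_{p'}$ at most
\[
 C\sum_{j=j_0}^{j_1-1}\lambda_j^{1-p/p'}|M|^{-j\epsilon/p'}+C|M|^{-j_1s'}\le Cn^{-\alpha}(\ln n)^{3/2}.
\]
Here we used that $n^{-(1-p/p')/2}|M|^{-j\epsilon/p'}\asymp n^{-\alpha}$ at $j=j_0$ if $\epsilon\ge0$, and at $j=j_1$ if $\epsilon<0$.

On $\cE$, the same levels contribute to $\norm{\tilde Q-f}_1$ at most $\sum_{j\ge j_0}\norm{H_j}_1$, where
\[
 H_j=\sum_{k\ge1}\sum_\gamma|\upsilon_{k,j,\gamma}\Psi_{k,j,\gamma}| .
\]
We have $H_j\le Ch(\cdot/2)$ and $\norm{H_j}_p\le C|M|^{-js}$. By \eqref{omegaUse} and \eqref{poly}, the sum is at most $C|M|^{-j_0s\vartheta}\le Cn^{-\beta}$. The linear part contributes $\cO(n^{-\alpha})$ in both norms by \eqref{noise}. With \eqref{upper} we obtain
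\[
 \cR(\tilde Q)\le Cn^{-\alpha}(\ln n)^{3/2},\qquad\cR(\cN\tilde Q)\le Cn^{-\alpha}(\ln n)^{3/2}+Cn^{-\beta}.
\]

For the lower bound take $f$ from Lemma~\ref{LTest} at level $j_0$. Note that $|M|^{j_0}\ge cn^{1/(2s+1)}$. By the bound on $g$ and \eqref{f0}, the coefficients of $f$ with $k\ge1$ and $j\ge j_0$ satisfy
\[
 |\upsilon_{k,j,\gamma}|\le C|M|^{-j/2}\big(|M|^{-j_0s}+e^{-j^2}\big)\le Cn^{-1/2}\le\lambda_j/2
\]
for large $n$. So on $\cE$ no detail survives, and $\tilde Q=\tilde P_{j_0}$. Two densities have $L^1$-distance at most $2$. Therefore \eqref{lower1} gives
\[
 \E\int_{B(1)}|\cN\tilde Q-f|\ge cn^{-\beta}-Cn^{-\alpha}-2\p(\cE^c).
\]
If $\beta<\alpha$, the first term dominates. For $\epsilon\ge0$ we have $(1-2\alpha)s=\alpha$, so $\beta=\vartheta\alpha$.
\end{proof}

\appendix
\section{A correction which preserves the rates}\label{SA}

The loss in Theorems~\ref{TLin} and~\ref{THard} is caused by the rescaling. The correction of Gajek (1986) and Glad et al.\ (2003) avoids it, and we include the short argument for $L^{p'}$.

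Let $\tilde f$ be bounded and integrable with $\int\tilde f=1$. Choose $b\ge0$ such that $\check f=(\tilde f-b)^+$ is a density. Let $\phi(u)=|u|^{p'}$, with right derivative $\phi'$. Where $\check f>0$ we have $\check f-\tilde f=-b$. Elsewhere $\check f-\tilde f\ge-b$ and $f-\check f\ge0$. By convexity,
\[
 \phi(f-\tilde f)-\phi(\check f-\tilde f)\ge\phi'(\check f-\tilde f)(f-\check f)\ge\phi'(-b)(f-\check f).
\]
The right-hand side integrates to zero. Thus $\norm{\check f-\tilde f}_{p'}\le\norm{f-\tilde f}_{p'}$, and
\[
 \norm{\check f-f}_{p'}\le2\norm{\tilde f-f}_{p'}
\]
for every density $f$, every sample and every $p'\in[1,\infty)$.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aya-Moreno, C., Geenens, G. and Penev, S. (2018). Shape-preserving wavelet-based multivariate density estimation. \emph{J. Multivariate Anal.} 168. arXiv:1708.08321.
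\item Daubechies, I. (1992). \emph{Ten Lectures on Wavelets}. SIAM.
\item Devroye, L. and Gy\"orfi, L. (1985). \emph{Nonparametric Density Estimation: The $L_1$ View}. Wiley.
\item Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. \emph{Ann. Statist.} 24.
\item Gajek, L. (1986). On improving density estimators which are not bona fide functions. \emph{Ann. Statist.} 14.
\item Glad, I. K., Hjort, N. L. and Ushakov, N. G. (2003). Correction of density estimators that are not densities. \emph{Scand. J. Statist.} 30.
\item Gr\"ochenig, K. and Madych, W. R. (1992). Multiresolution analysis, Haar bases, and self-similar tilings of $\R^n$. \emph{IEEE Trans. Inform. Theory} 38.
\item Hall, P. and Murison, R. D. (1993). Correcting the negativity of high-order kernel density estimators. \emph{J. Multivariate Anal.} 47.
\item Ingham, A. E. (1934). A note on Fourier transforms. \emph{J. London Math. Soc.} 9.
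\item Janssen, A. J. E. M. (1992). The Smith--Barnwell condition and non-negative scaling functions. \emph{IEEE Trans. Inform. Theory} 38.
\item Krebs, J. T. N. (2018). Nonparametric density estimation for spatial data with wavelets. \emph{J. Multivariate Anal.} 166. Statement numbers refer to arXiv:1609.06830.
\item Penev, S. and Dechevsky, L. (1997). On non-negative wavelet-based density estimators. \emph{J. Nonparametr. Statist.} 7.
\item Pinheiro, A. and Vidakovic, B. (1997). Estimating the square root of a density via compactly supported wavelets. \emph{Comput. Statist. Data Anal.} 25.
\item Shim, H.-T. and Volkmer, H. (1996). On the Gibbs phenomenon for wavelet expansions. \emph{J. Approx. Theory} 84.
\item Walter, G. G. and Shen, X. (1999). Continuous non-negative wavelets and their use in density estimation. \emph{Comm. Statist. Theory Methods} 28.
\end{list}

\end{document}
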